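# A classification and a bounded normal form for max-plus fundamental solution semigroups of operator differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semigroups of max-plus integral operators with quadratic kernels on a Hilbert space are classified under two hypotheses: weak continuity at time zero, and short-time invertibility of the operator that is inverted in a time-doubling step. The kernels are concave in the terminal state, but need not be jointly concave, and no dynamics are presupposed. These semigroups are shown to be exactly the dynamic programming semigroups of linear systems with an admissible control operator and a bounded state weight, shifted by a constant quadratic functional that preserves short-horizon coercivity. A time-independent sup-convolution then removes the unboundedness of the control operator. Consequently, every Riccati orbit satisfying a uniform strict concavity condition becomes, after a constant linear fractional change of variable, a mild solution of a Riccati equation whose only unbounded coefficient is a semigroup generator. For the standard regulator problem of an arbitrary well-posed linear system, one change of variable serves all horizons and all bounded nonnegative terminal weights. An example shows that this normal form can fail for sign-indefinite flows of the kind arising in games.

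## 1. Introduction

This paper determines which max-plus fundamental solution semigroups can occur on a Hilbert space, and relates them to the operator differential Riccati equation

$$\dot P(t)=A'P(t)+P(t)A+P(t)\,\sigma\sigma'P(t)+C. \tag{1.1}$$

Equation (1.1) is called *classical* if $A$ generates a $C_0$-semigroup and $\sigma$ and $C=C'$ are bounded, with no restriction on the sign of $C$.

Dower and McEneaney [5], extending the finite dimensional theory of [9], propagate solutions of a class of classical equations by a semigroup of max-plus integral operators with quadratic kernels. Such semigroups remain meaningful where (1.1) does not. Under boundary control and observation, for example, the optimal cost can be a bounded quadratic form while the terms of its Riccati equation are undefined [19]. The semigroups might therefore be expected to form a much larger class than the classical equations. It is shown here that, under mild nondegeneracy conditions and up to a constant change of variable, they do not.

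The development has three stages.

1. *Classification (Theorem 3.1).* A semigroup with quadratic kernels that is weakly continuous at zero and has an invertible doubling step is the dynamic programming semigroup of a system $\dot\xi=A\xi+Bu$, up to a constant quadratic shift $M$. The operator $B$ is admissible and the state weight $C$ is bounded. The input space and the dynamics are constructed from the kernels alone.

2. *Duality (Theorem 4.1).* Sup-convolution with a discounted controllability Gramian $N$ intertwines this control problem with one whose control operator is bounded. This holds for quadratic control cost and any running state payoff with Lipschitz gradient.

3. *Normal form (Theorem 4.4).* An orbit $P(\cdot)$ is uniformly strictly concave, in the sense of Section 4.2, exactly when
$$\widehat P=(P-M)\big(I-N(P-M)\big)^{-1} \tag{1.2}$$
maps it, from the natural domain of (1.2) and for a suitable discount rate, to a mild solution of a classical equation.

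In particular, the finite horizon regulator problem of every well-posed linear system is governed by a classical Riccati equation (Corollary 5.1). No analyticity, smoothing, regularity of the transfer function, stabilizability or controllability is needed.

Earlier work treats unbounded coefficients in other ways. For merely admissible control operators, the well-posedness theory of the differential equation in [8] uses a smoothing observation; see the survey in [1, §1.2]. For well-posed systems and system nodes, the algebraic equation is replaced by integral or Lur'e forms [7, 10, 11, 14]. Reciprocal systems [4] give an algebraic equation with bounded coefficients, but do not preserve the time variable. The closest precursor of (1.2) is the dual Riccati equation of [6], which inverts the cost operator and relies on a group and on exact controllability.

Several ideas are borrowed. Rockafellar [15] passed from finite dimensional convex Lagrangians to semigroups of kernels, whereas Theorem 3.1 runs in the opposite direction. Its proof uses a translation representation [3], as in Lax–Phillips scattering, and the representation theorem of Weiss [18]. When a well-posed system is given in advance, the resulting cost identity is a discounted form of the known Lur'e identity [7, 11]. The pair $(M,N)$ is suggested by the standard diagonalization of a Hamiltonian using one algebraic Riccati equation and one Lyapunov equation, as used for example in [17]. The observation added here is that discounting perturbs the Hamiltonian boundedly. Diagonalizing the *discounted* Hamiltonian therefore leaves only bounded coupling in the original one.

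Section 2 defines the semigroups of interest, and Section 3 classifies them. Section 4 constructs the normal form. Section 5 applies it and gives examples, and Section 6 concludes. Elementary lemmas and one counterexample are proved in the appendices.

## 2. Riccati semigroups

### 2.1. Quadratic max-plus operators

All Hilbert spaces are real, and a prime denotes the adjoint. Let $\Sigma(X)$ denote the bounded self-adjoint operators on $X$. Write $q_P(x)\doteq\frac12\langle x,Px\rangle$ and $\ell_p(x)\doteq\langle p,x\rangle$. For $G\in\Sigma(X)$ with $G\ge0$, define

$$G^{-1}[y]\doteq\sup_{p\in X}\{2\langle p,y\rangle-\langle p,Gp\rangle\}=\min\{\|w\|^2: Lw=y\}\in[0,\infty]. \tag{2.1}$$

The second equality is standard and holds for any bounded $L$ with $LL'=G$, where $\min\emptyset=\infty$. This extended quadratic form is lower semicontinuous in $y$ and nonincreasing in $G$.

Write $P\le G^{-1}$ if $\langle y,Py\rangle\le G^{-1}[y]$ for all $y$. Write $P\prec G^{-1}$ if $P+\epsilon I\le G^{-1}$ for some $\epsilon>0$. Equivalent conditions appear in Lemma A.1.

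Given a bounded $E$ and $G,H\in\Sigma(X)$ with $G\ge0$, the *quadratic max-plus operator* $S=[E,G,H]$ acts on all $\phi:X\to[-\infty,\infty]$ by

$$(S\phi)(x)\doteq\sup_{y\in X}\{\phi(y)-\tfrac12K(x,y)\},\qquad K(x,y)\doteq G^{-1}[y-Ex]-\langle x,Hx\rangle, \tag{2.2}$$

with the max-plus convention $\infty-\infty=-\infty$. The kernel $K$ is determined by $S$. Moreover,
$$S\ell_p=q_H+\ell_{E'p}+q_G(p),$$
and, if $P\prec G^{-1}$,

$$Sq_P=q_{\Psi(P)},\qquad \Psi(P)\doteq H+E'P(I-GP)^{-1}E. \tag{2.3}$$

### 2.2. The semigroups of interest

**Definition 2.1.** A family $\{S_t\}_{t\ge0}$ of operators on extended real functionals, with $S_0$ the identity and $S_{s+t}=S_sS_t$, is a *Riccati semigroup* if the following hold for some $t_0>0$.

- **(R1)** $S_t=[E_t,G_t,H_t]$ is a quadratic max-plus operator for $0\le t\le t_0$.
- **(R2)** $(S_t\ell_p)(x)\to\ell_p(x)$ as $t\downarrow0$, for all $x,p\in X$.
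- **(R3)** $I-G_tH_t$ is boundedly invertible for $0\le t\le t_0$.

For $s+t\le t_0$, the semigroup law reads

$$K_{s+t}(x,z)=\inf_{y\in X}\{K_s(x,y)+K_t(y,z)\}. \tag{2.4}$$

Taking $x=y=0$ shows that $G_t^{-1}[z]=K_t(0,z)$ is nonincreasing in $t$. When $I-G_sH_t$ is invertible, (2.4) is Redheffer's composition law [13]:

$$\begin{aligned}E_{s+t}&=E_t(I-G_sH_t)^{-1}E_s,\\ G_{s+t}&=G_t+E_t(I-G_sH_t)^{-1}G_sE_t',\\ H_{s+t}&=H_s+E_s'H_t(I-G_sH_t)^{-1}E_s.\end{aligned} \tag{2.5}$$

**Remark 2.2.** Condition (R2) says that $(E_t,G_t,H_t)\to(I,0,0)$ weakly. By uniform boundedness, these operators are norm bounded near $t=0$. Condition (R3) is automatic for small $t$ if $H_t\le0$ or if $\|G_t\|\to0$. A semigroup given only on $[0,t_0]$ extends to all times by $S_t\doteq(S_{t/n})^n$, so finite escape is not excluded.

### 2.3. Well-posed linear systems

A *well-posed linear system* [16], with Hilbert input and output spaces $U$ and $Y$, assigns to $x\in X$ and $u\in L^2_{\rm loc}$ a continuous state $\xi$ with $\xi(0)=x$ and an output $y\in L^2_{\rm loc}$. The assignment is linear, causal and time-invariant. On each compact interval it is bounded from $X\times L^2$ to $C\times L^2$.

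The state has the form $\xi(t)=e^{At}x+\Phi_tu$, where $A$ generates a $C_0$-semigroup and the bounded operators $\Phi_t:L^2(0,t;U)\to X$ satisfy

$$\Phi_{t+s}u=e^{As}\Phi_tu+\Phi_s\,u(t+\cdot). \tag{2.6}$$

By [18], every bounded-operator family satisfying (2.6) has the form $\Phi_tu=\int_0^te^{A(t-s)}Bu(s)\,ds$, for a unique bounded $B$ from $U$ to the extrapolation space of $A$. Such a $B$ is called *admissible*. Furthermore, $\Phi_tu$ is continuous in $t$, and $\|\Phi_t\|$ grows at most exponentially. The Gramians $W_t\doteq\Phi_t\Phi_t'$ satisfy

$$W_{t+s}=W_t+e^{At}W_se^{A't}. \tag{2.7}$$

For $J\in\Sigma(Y)$ and $M\in\Sigma(X)$, define

$$\begin{aligned}\Gamma_t(x,u)&\doteq\int_0^t\langle y,Jy\rangle\,ds+\langle\xi(t),M\xi(t)\rangle-\langle x,Mx\rangle,\\ (S_t\phi)(x)&\doteq\sup_{u\in L^2(0,t;U)}\{\phi(\xi(t))-\tfrac12\Gamma_t(x,u)\}.\end{aligned} \tag{2.8}$$

Costs involving $u$ or $\xi$ are included by adjoining these to the output.

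**Proposition 2.3.** *Suppose that $\Gamma_T(0,u)\ge\epsilon\|u\|^2_{L^2(0,T;U)}$ for some $T,\epsilon>0$ and all $u$. Then (2.8) defines a Riccati semigroup.*

*Proof.* The cost is additive along trajectories, so the semigroup law follows by dynamic programming. Delaying the input shows that the coercivity bound holds for every $t\le T$.

Write $y=O_tx+F_tu$ on $[0,t]$, and expand
$$\Gamma_t(x,u)=\langle x,\alpha_tx\rangle+2\langle u,\beta_tx\rangle+\langle u,\gamma_tu\rangle.$$
Here $\gamma_t\ge\epsilon I$ and $\beta_t=F_t'JO_t+\Phi_t'Me^{At}$. Completing the square gives (R1), with
$$E_t=e^{At}-\Phi_t\gamma_t^{-1}\beta_t,\qquad G_t=\Phi_t\gamma_t^{-1}\Phi_t',\qquad H_t=\beta_t'\gamma_t^{-1}\beta_t-\alpha_t.$$

The function $\Phi_t'p$ is a translate of the restriction of $\Phi_T'p$ to $[T-t,T]$, and $O_tx$ is the restriction of $O_Tx$ to $[0,t]$. Their norms therefore tend to zero with $t$. Hence $\|\beta_tx\|\to0$ and $\langle x,\alpha_tx\rangle\to0$, which gives (R2).

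Finally, for $2t\le T$,
$$G_t^{-1}[z]-\langle z,H_tz\rangle=\inf\{\Gamma_{2t}(0,u):\xi(t)=z\}\ge\frac{\epsilon\,\|z\|^2}{1+\|W_T\|}.$$
Thus $H_t\prec G_t^{-1}$, and Lemma A.1(i) gives (R3). ∎

## 3. Classification of Riccati semigroups

**Theorem 3.1.** *A family $\{S_t\}_{t\ge0}$ is a Riccati semigroup if and only if there exist a $C_0$-semigroup generator $A$ on $X$, a Hilbert space $U$, an admissible control operator $B$, and $C,M\in\Sigma(X)$ such that*

$$(S_t\phi)(x)=q_M(x)+\sup_{u\in L^2(0,t;U)}\Big\{\int_0^t\big(q_C(\xi)-\tfrac12\|u\|^2\big)ds+(\phi-q_M)(\xi(t))\Big\} \tag{3.1}$$

*for all $t,\phi,x$, where $\xi(s)=e^{As}x+\Phi_su$, and*

$$-M\prec W_T^{-1}\quad\text{for some }T>0. \tag{3.2}$$

*Proof of sufficiency.* Formula (3.1) is (2.8) with $y=(u,\xi)$ and $J=\operatorname{diag}(I,-C)$. For $x=0$ and $t\le1$,

$$\Big|\int_0^t\langle\xi,C\xi\rangle\,ds\Big|\le\kappa t\,\|u\|^2,\qquad\kappa\doteq\|C\|\,\|W_1\|. \tag{3.3}$$

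By (3.2), Lemma A.1(i) and monotonicity of $W_t$, there is a $\delta\in(0,1)$ such that $-\langle\Phi_tu,M\Phi_tu\rangle\le(1-\delta)\|u\|^2$ for $t\le T$. Hence $\Gamma_t(0,u)\ge(\delta-\kappa t)\|u\|^2$ for small $t$, and Proposition 2.3 applies. ∎

The rest of this section proves necessity. Fix a Riccati semigroup, and fix $\tau>0$ such that $2\tau\le t_0$ and $E_t,G_t,H_t$ are norm bounded on $[0,2\tau]$. The letter $c$ denotes positive constants that depend only on the semigroup and $\tau$, and may change between occurrences.

### 3.1. The action of a path

The first step turns (R3) into a uniform bound on intermediate states.

**Lemma 3.2.** *There are $c,c_1>0$ such that, for all $s,t\ge0$ with $s+t\le\tau$ and all $x,y,z\in X$,*
$$\|y\|^2\le c\,\big(K_s(x,y)+K_t(y,z)+c_1\|x\|^2\big).$$

*Proof.* Note that $\inf K_r(y,\cdot)=-\langle y,H_ry\rangle$. By (2.4),
$$G_\tau^{-1}[y]-\langle y,H_\tau y\rangle\ge\inf K_{2\tau}(0,\cdot)=0.$$
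So (R3) and Lemma A.1(i) give an $\epsilon>0$ with $H_\tau+\epsilon I\le G_\tau^{-1}\le G_s^{-1}$.

Fix $v\in X$ and put
$$d\doteq G_s^{-1}[v]-\langle v,H_tv\rangle=K_s(0,v)+K_t(v,E_tv).$$
Then $d\ge K_{s+t}(0,E_tv)\ge\|E_tv\|^2/c$. A further use of (2.4) gives
$$-\langle v,H_\tau v\rangle\le K_t(v,E_tv)-\langle E_tv,H_{\tau-t}E_tv\rangle.$$
Therefore
$$\epsilon\|v\|^2\le G_s^{-1}[v]-\langle v,H_\tau v\rangle\le d+c\|E_tv\|^2\le c\,d.$$
That is, $H_t+\epsilon_1I\le G_s^{-1}$, with $\epsilon_1>0$ independent of $s$ and $t$. Taking $v=y-E_sx$,
$$\begin{aligned}K_s(x,y)+K_t(y,z)&\ge G_s^{-1}[v]-\langle x,H_sx\rangle-\langle y,H_ty\rangle\\&\ge\epsilon_1\|v\|^2-c\|v\|\|x\|-c\|x\|^2.\end{aligned}$$
The assertion follows from Young's inequality. ∎

For an arbitrary function $\xi:[a,b]\to X$ and a partition $\pi=\{t_i\}$ of mesh at most $\tau$, define
$$\mathcal A_\pi(\xi)\doteq\sum_iK_{t_i-t_{i-1}}(\xi(t_{i-1}),\xi(t_i)),\qquad \mathcal A_a^b(\xi)\doteq\sup_\pi\mathcal A_\pi(\xi)\in(-\infty,\infty].$$
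By (2.4), refinement increases $\mathcal A_\pi$. Hence the *action* $\mathcal A_a^b$ is additive over adjacent intervals. It is also translation invariant and lower semicontinuous under pointwise norm convergence.

For $b-a\le\tau$, put $n_a^b(\xi)\doteq\mathcal A_a^b(\xi)+c_1\|\xi(a)\|^2$. By Lemma 3.2, this is an increasing limit of nonnegative extended quadratic forms. The paths of finite action therefore form a vector space on which the action is a quadratic form. Additivity extends this conclusion to longer intervals.

For $a\le r\le s\le b\le a+\tau$,

$$\|\xi(s)\|^2\le c\,n_a^b(\xi),\qquad|\mathcal A_r^s(\xi)|\le c\,n_a^b(\xi). \tag{3.4}$$

The first bound is Lemma 3.2. For the second, use $\mathcal A_r^s(\xi)\ge-c\|\xi(r)\|^2$, together with the same lower bound for the outer terms in $\mathcal A_a^b=\mathcal A_a^r+\mathcal A_r^s+\mathcal A_s^b$.

**Lemma 3.3.** *(i) For all $t\ge0$,*
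$$(S_t\phi)(x)=\sup\{\phi(\xi(t))-\tfrac12\mathcal A_0^t(\xi):\ \xi(0)=x,\ \mathcal A_0^t(\xi)<\infty\}. \tag{3.5}$$

*(ii) A path of finite action on $[0,b]$ is bounded, weakly right continuous and strongly measurable. The function $t\mapsto\mathcal A_0^t(\xi)$ is bounded and measurable.*

*Proof.* (i) By the semigroup law and additivity, it suffices to consider $0<t\le\tau$. Every path from $x$ to $z$ has action at least $K_t(x,z)$. It remains to attain this bound when it is finite.

For each $\pi$, the infimum of $\mathcal A_\pi$ over the interior node values is $K_t(x,z)$, by (2.4). The form $\mathcal A_\pi(\xi)+c_1\|\xi(0)\|^2$ is lower semicontinuous and dominates $\max_i\|\xi(t_i)\|^2/c$. By the parallelogram law, minimizing sequences converge to a unique minimizer $\xi_\pi$.

If $\tilde\pi$ refines $\pi$, then $\mathcal A_\pi(\xi_{\tilde\pi})\le\mathcal A_{\tilde\pi}(\xi_{\tilde\pi})=K_t(x,z)$. Thus $\xi_{\tilde\pi}$ extends $\xi_\pi$. These minimizers consequently define a single path on $[0,t]$, whose action is $K_t(x,z)$.

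(ii) Boundedness follows from (3.4). The same estimate shows that $G_h^{-1}[\xi(t+h)-E_h\xi(t)]$ remains bounded as $h\downarrow0$. Since $\langle p,v\rangle^2\le\langle p,G_hp\rangle\,G_h^{-1}[v]$ whenever the last factor is finite, (R2) gives weak right continuity.

The path is thus weakly measurable, and it lies in the closed span of its values at rational times and at $b$. By Pettis' theorem it is strongly measurable.

Lastly, $\mathcal A_t^{t+h}(\xi)\ge-\langle\xi(t),H_h\xi(t)\rangle\to0$. Each set $\{t<b:\mathcal A_0^t(\xi)>r\}$ is therefore a union of nondegenerate intervals, and hence is Borel. ∎

### 3.2. A discounted variational problem

Let $\lambda>0$, $t_-\doteq\max(t-\tau,0)$ and $n_t\doteq n_{t_-}^t$. Define $\mathscr H$ as the space of paths on $[0,\infty)$ that have finite action on bounded intervals and satisfy
$$\|\xi\|_\lambda^2\doteq\int_0^\infty e^{-\lambda t}n_t(\xi)\,dt<\infty.$$
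The integrand is locally bounded. A path of locally finite action therefore belongs to $\mathscr H$ if and only if its tail $\xi(t+\cdot)$ does.

**Lemma 3.4.** *The space $\mathscr H$ is a Hilbert space with bounded point evaluations, and*
$$\mathcal J(\xi)\doteq\lambda\int_0^\infty e^{-\lambda t}\mathcal A_0^t(\xi)\,dt$$
*is a bounded quadratic form on it. For all sufficiently large $\lambda$, evaluation at zero maps $\mathscr H$ onto $X$, and $\mathcal J$ is coercive on its kernel $\mathscr H_0$.*

*Proof.* By (3.4), $\|\xi(s)\|^2\le c\,n_t(\xi)$ for $t\in[s,s+\tau]$. Integrating over these $t$ shows that evaluations are bounded.

A Cauchy sequence $\xi_k$ thus has a pointwise limit $\xi$, and
$$n_t(\xi-\xi_k)\le\liminf_jn_t(\xi_j-\xi_k).$$
By Fatou's lemma, the right side is finite for almost every $t$, so $\xi$ has locally finite action. The same lemma gives $\|\xi-\xi_k\|_\lambda\to0$. This proves completeness.

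Put $b(t)\doteq\mathcal A_{t_-}^t(\xi)$, so that $|b(t)|\le c\,n_t(\xi)$ and $\mathcal A_0^t(\xi)=\sum_{0\le k\le t/\tau}b(t-k\tau)$. By Fubini's theorem,
$$\mathcal J(\xi)=\frac{\lambda}{1-e^{-\lambda\tau}}\int_0^\infty e^{-\lambda t}b(t)\,dt,$$
which is bounded on $\mathscr H$. If $\xi(0)=0$, then
$$\int_0^\infty e^{-\lambda t}b(t)\,dt=\|\xi\|_\lambda^2-c_1e^{-\lambda\tau}\int_0^\infty e^{-\lambda t}\|\xi(t)\|^2dt\ge(1-c\,e^{-\lambda\tau})\|\xi\|_\lambda^2.$$
This gives coercivity for large $\lambda$.

Given $x$, join the successive points $x_k\doteq E_\tau^kx$ by the minimizing paths of duration $\tau$ constructed in Lemma 3.3. The $k$th piece has action $-\langle x_k,H_\tau x_k\rangle$. By (3.4), the resulting path satisfies $n_t(\xi)\le c(1+\|E_\tau\|)^{2t/\tau}\|x\|^2$. It belongs to $\mathscr H$ for all $\lambda$ above a threshold independent of $x$. ∎

Fix such a $\lambda$. Additivity of the action gives

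$$\mathcal J(\xi)=e^{-\lambda t}\mathcal A_0^t(\xi)+\lambda\int_0^te^{-\lambda s}\mathcal A_0^s(\xi)\,ds+e^{-\lambda t}\mathcal J(\xi(t+\cdot)). \tag{3.6}$$

### 3.3. Recovery of the control system

*Proof of necessity in Theorem 3.1.*

**Step 1: the operators $A$ and $M$.** By Lemma 3.4 and the Lax–Milgram theorem, $\mathscr H$ is the direct sum of $\mathscr H_0$ and its $\mathcal J$-orthogonal complement. Evaluation at zero is an isomorphism from that complement onto $X$. Denote its inverse by $x\mapsto\xi_x$.

The path $\xi_x$ is the unique minimizer of $\mathcal J$ among paths starting at $x$. Its value is $\mathcal J(\xi_x)=-\langle x,Mx\rangle$ for some $M\in\Sigma(X)$.

By (3.6) and uniqueness, $\xi_x(t+\cdot)=\xi_{\xi_x(t)}$. The bounded operators $x\mapsto\xi_x(t)$ thus form a semigroup, which is weakly continuous at zero by Lemma 3.3. Every such semigroup is strongly continuous [12, §2.1]. Write $\xi_x(t)=e^{At}x$.

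**Step 2: the input space.** Give $\mathscr H_0$ the inner product defined by $\mathcal J$. Let
$$V_t\zeta\doteq e^{\lambda t/2}\zeta(\cdot-t),$$
extended by zero on $[0,t]$. By (3.6), $\{V_t\}$ is a semigroup of isometries. The range of $V_t$ consists exactly of the paths vanishing on $[0,t]$, so these ranges have zero intersection.

Consider the bounded functionals $\zeta\mapsto\int\varphi(s)\langle p,\zeta(s)\rangle\,ds$, with $\varphi\in C_c(0,\infty)$ and $p\in X$. By weak right continuity they separate points, so they span a dense subspace of the dual. On each of them, $V_t\zeta\to\zeta$ as $t\downarrow0$. Thus $V_t\zeta\to\zeta$ weakly, and hence strongly, because norms are preserved.

Cooper's theorem [3] states that a strongly continuous semigroup of isometries whose ranges have zero intersection is unitarily equivalent to right translation on $L^2(0,\infty;U)$, for some Hilbert space $U$. (The proof by Wold decomposition of the cogenerator applies over the real field.)

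After multiplication by $e^{\lambda s/2}$, this gives a linear bijection $\Lambda$ from $L^2(e^{-\lambda s}ds;U)$ onto $\mathscr H_0$ that commutes with delays. In particular, $u$ vanishes on $[0,t]$ if and only if $\Lambda u$ does. Every $\xi\in\mathscr H$ has a unique representation $\xi=\xi_x+\Lambda u$, and

$$\mathcal J(\xi)=-\langle x,Mx\rangle+\int_0^\infty e^{-\lambda s}\|u(s)\|^2ds. \tag{3.7}$$

**Step 3: the control operator.** Let $\xi=\xi_x+\Lambda u$. Split $u=u_1+u_2$, where $u_1\doteq u\,1_{[0,t]}$. By (3.7), the path $\xi_x+\Lambda u_1$ minimizes $\mathcal J$ among the paths that agree with $\xi$ on $[0,t]$. By (3.6), its tail after $t$ is $\xi_{\xi(t)}$. The tail of $\Lambda u_2$ is $\Lambda[u(t+\cdot)]$. Hence

$$\xi(t+\cdot)=\xi_{\xi(t)}+\Lambda[u(t+\cdot)]. \tag{3.8}$$

The operators $\Phi_tu\doteq(\Lambda u)(t)$ depend only on $u|_{[0,t]}$ and are bounded by Lemma 3.4. They satisfy (2.6), by (3.8). They therefore arise from an admissible $B$.

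**Step 4: removal of the discount.** Put $a(t)\doteq\mathcal A_0^t(\xi)$ and $m(t)\doteq\langle\xi(t),M\xi(t)\rangle$. Equations (3.6)–(3.8) yield
$$e^{-\lambda t}a(t)+\lambda\int_0^te^{-\lambda s}a(s)\,ds=e^{-\lambda t}m(t)-m(0)+\int_0^te^{-\lambda s}\|u\|^2ds.$$
By Gronwall's inequality, this equation has at most one locally bounded measurable solution $a$. Direct substitution shows that the solution is
$$a(t)=m(t)-m(0)+\int_0^t\big(\|u(s)\|^2-\lambda m(s)\big)\,ds.$$
Every path of finite action on $[0,t]$ extends to an element of $\mathscr H$, by appending $\xi_{\xi(t)}$. So (3.5) becomes (3.1), with $C\doteq\lambda M$.

**Step 5: condition (3.2).** Compare the kernels of the two sides of (3.1) at $x=0$, and use (3.3). For small $h$,

$$(1-\kappa h)\,W_h^{-1}[y]\le G_h^{-1}[y]-\langle y,My\rangle\le(1+\kappa h)\,W_h^{-1}[y]. \tag{3.9}$$

As $G_h^{-1}[y]\ge\|y\|^2/c$, it follows that $(1+\kappa h)^{-1}(c^{-1}I-M)\le W_h^{-1}$. For sufficiently small $h$, this implies $-M\prec W_h^{-1}$. ∎

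The representation (3.1) is not unique in general. Inequality (3.9), and everything below, applies to any such representation.

## 4. Max-plus dual space normal form

### 4.1. A dual problem with bounded control operator

Let $B$ be admissible for $A$. Let $f:X\to\mathbb R$ be Fréchet differentiable, with $k_f$-Lipschitz gradient. Define
$$(R_t\phi)(x)\doteq\sup_u\Big\{\int_0^t\big(f(\xi)-\tfrac12\|u\|^2\big)ds+\phi(\xi(t))\Big\},\qquad\xi(s)=e^{As}x+\Phi_su.$$
Choose $\mu_0\ge0$ with $\|W_t\|=O(e^{\mu_0t})$. For $\mu>\mu_0$, define the discounted Gramian by the strong integral

$$N=N_\mu\doteq\mu\int_0^\infty e^{-\mu t}W_t\,dt. \tag{4.1}$$

Since $W_t$ is nondecreasing, $N_\mu$ is nonincreasing in $\mu$. Hence all sufficiently large $\mu$ satisfy

$$\mu>\mu_0,\qquad\mu\ge2k_f\|N_\mu\|. \tag{4.2}$$

For such $\mu$, define the sup-convolution $\mathcal N\doteq[I,N,0]$, the running payoff
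$$g(x,w)\doteq\min_{v\in X}\big\{f(x+N^{1/2}v)+\tfrac\mu2\|v\|^2-\langle v,w\rangle\big\},$$
and the dual dynamic programming semigroup
$$(\widehat R_t\phi)(x)\doteq\sup_{w\in L^2(0,t;X)}\Big\{\int_0^tg(\eta,w)\,ds+\phi(\eta(t))\Big\}.$$
Here $\eta$ is the mild solution of $\dot\eta=A\eta+N^{1/2}w$ with $\eta(0)=x$. The control operator $N^{1/2}$ is bounded.

**Theorem 4.1.** *Under (4.2), $\mathcal NR_t=\widehat R_t\,\mathcal N$ for all $t\ge0$, on all extended real functionals.*

The proof rests on a change of variable between the two state–costate systems. For $\omega=(w_0,u)\in X\times L^2(0,t;U)$, write
$$L_s\omega\doteq e^{As}N^{1/2}w_0+\Phi_su.$$

**Lemma 4.2.** *Given $x,p\in X$ and $z\in L^2(0,t;X)$, define*
$$\rho(s)\doteq e^{A'(t-s)}p+\int_s^te^{A'(r-s)}z(r)\,dr,\qquad\omega\doteq L_t'p+\int_0^tL_r'z(r)\,dr,$$
$$\eta(s)\doteq e^{As}x+\int_0^se^{A(s-r)}N\big(\mu\rho(r)+z(r)\big)\,dr.$$
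*Then*
$$e^{As}x+L_s\omega=\eta(s)+N\rho(s),\qquad\|\omega\|^2=\langle p,Np\rangle+\int_0^t\langle N\rho,\mu\rho+2z\rangle\,ds. \tag{4.3}$$

*Proof.* By (2.7),
$$Z(s)\doteq W_s+e^{As}Ne^{A's}=\mu e^{\mu s}\int_s^\infty e^{-\mu r}W_r\,dr.$$
Thus $Z(0)=N$ and, weakly, $\dot Z=\mu(Z-W_s)=\mu e^{As}Ne^{A's}$. For $s\le r$, it follows that
$$L_sL_r'=Z(s)e^{A'(r-s)}=Ne^{A'(r-s)}+\mu\int_0^se^{A(s-\theta)}Ne^{A'(r-\theta)}d\theta.$$
Taking adjoints gives, for $r\le s$,
$$L_sL_r'=e^{A(s-r)}N+\mu\int_0^re^{A(s-\theta)}Ne^{A'(r-\theta)}d\theta.$$
Substitute these expressions into $L_s\omega$. Their leading terms contribute $N\rho(s)+\int_0^se^{A(s-r)}Nz(r)\,dr$. By Fubini's theorem, their integral terms contribute $\mu\int_0^se^{A(s-\theta)}N\rho(\theta)\,d\theta$. This proves the first identity.

For the second, take $x=0$ and insert the first identity into
$$\|\omega\|^2=\langle p,L_t\omega\rangle+\int_0^t\langle z(s),L_s\omega\rangle\,ds.$$
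The terms involving $\eta$ sum to $\int_0^t\langle\rho,N(\mu\rho+z)\rangle\,ds$, again by Fubini's theorem. The remaining terms are $\langle p,Np\rangle+\int_0^t\langle z,N\rho\rangle\,ds$. ∎

*Proof of Theorem 4.1.* By the semigroup laws, it suffices to treat small $t$.

By (4.2), the map $v\mapsto\mu v+N^{1/2}\nabla f(x+N^{1/2}v)$ is Lipschitz and strongly monotone, uniformly in $x$. The minimizer $v=v(x,w)$ defining $g$ is the unique solution of

$$\mu v+N^{1/2}\nabla f(x+N^{1/2}v)=w. \tag{4.4}$$

It is Lipschitz in $(x,w)$ and uniformly strongly monotone in $w$. By the envelope theorem, $\nabla_xg=\nabla f(x+N^{1/2}v)$ and $\nabla_wg=-v$. So $g$ has Lipschitz gradient and is uniformly strongly concave in $w$.

A change $\delta w$ of input changes $\eta$ by $O(t)\|\delta w\|$ in $L^2(0,t;X)$. Hence $w\mapsto\int_0^tg(\eta,w)\,ds$ is strongly concave for small $t$, independently of $x$. The same holds for
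$$\omega\mapsto\int_0^tf(e^{As}x+L_s\omega)\,ds-\tfrac12\|\omega\|^2.$$

For fixed $x$, both $(\mathcal NR_t\phi)(x)$ and $(\widehat R_t\mathcal N\phi)(x)$ therefore have the form
$$\sup_\nu\{\beta(\nu)+\phi(y_0+L\nu)\}=\sup_y\{k(y)+\phi(y)\}.$$
Here $\beta$ is continuous and strongly concave on a Hilbert space, $L$ is bounded, and $k(y)\doteq\sup\{\beta(\nu):y_0+L\nu=y\}$. The superlevel sets of $\beta$ are weakly compact, so $k$ is proper, concave and upper semicontinuous. By the Fenchel–Moreau theorem, it suffices to compare the two expressions at $\phi=\ell_p$.

Note that $\mathcal N\ell_p=\ell_p+q_N(p)$. Let $w$ attain $(\widehat R_t\mathcal N\ell_p)(x)$, with trajectory $\eta$. Put $v\doteq v(\eta,w)$ and $z\doteq\nabla f(\eta+N^{1/2}v)$, and define $\rho,\omega$ as in Lemma 4.2.

Stationarity in $w$ gives $v=N^{1/2}\rho$. Then (4.4) gives $w=N^{1/2}(\mu\rho+z)$, so $\eta$ is the trajectory of Lemma 4.2. Consequently,
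$$\xi(s)\doteq e^{As}x+L_s\omega=\eta(s)+N\rho(s),\qquad z=\nabla f(\xi).$$
The definition of $\omega$ is now precisely the stationarity condition for $(\mathcal NR_t\ell_p)(x)$. By concavity, $\omega$ is the maximizer. Using (4.3),
$$\begin{aligned}(\mathcal NR_t\ell_p)(x)&=\int_0^tf(\xi)\,ds-\tfrac12\|\omega\|^2+\langle p,\eta(t)+Np\rangle\\&=\int_0^t\big(f(\xi)-\langle N\rho,\tfrac\mu2\rho+z\rangle\big)ds+\langle p,\eta(t)\rangle+q_N(p).\end{aligned}$$
The last integrand equals $g(\eta,w)$, so this is $(\widehat R_t\mathcal N\ell_p)(x)$. ∎

### 4.2. The Riccati equation in the dual space

Fix a Riccati semigroup and a representation (3.1). Take $f=q_C$ and $k_f=\|C\|$, and let $\mu$ satisfy (4.2). With $D\doteq\mu I+N^{1/2}CN^{1/2}\ge\frac\mu2I$,
$$g(x,w)=q_C(x)-\tfrac12\|D^{-1/2}(w-N^{1/2}Cx)\|^2.$$
The invertible change of input $w=N^{1/2}C\eta+D^{1/2}\tilde w$ identifies $\widehat R_t$ with the dynamic programming semigroup of the classical equation

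$$\dot{\widehat P}=\widehat A'\widehat P+\widehat P\widehat A+\widehat P\sigma\sigma'\widehat P+C,\qquad\widehat A\doteq A+NC,\quad\sigma\doteq N^{1/2}D^{1/2}. \tag{4.5}$$

Note that $\sigma\sigma'=\mu N+NCN$. Theorems 3.1 and 4.1 give

$$\mathcal DS_t=\widehat R_t\,\mathcal D,\qquad\mathcal D\phi\doteq\mathcal N(\phi-q_M). \tag{4.6}$$

Let $\Omega_\mu\doteq\{P\in\Sigma(X):P-M\prec N_\mu^{-1}\}$, and let $\Theta_\mu$ be the map (1.2) on $\Omega_\mu$. By Lemma A.1(ii), $\mathcal Dq_P=q_{\Theta_\mu(P)}$. Moreover, $\Theta_\mu$ is a bijection onto $\{\widehat P:-\widehat P\prec N_\mu^{-1}\}$, with inverse

$$P=M+\widehat P\,(I+N\widehat P)^{-1}. \tag{4.7}$$

An *orbit* is a bounded function $P:[0,T]\to\Sigma(X)$ with $S_tq_{P(0)}=q_{P(t)}$. It is *strict* if there are $h\in(0,t_0]$ and $\epsilon>0$ such that
$$P(t)+\epsilon I\le G_h^{-1}\quad\text{for all }t\in[0,T].$$
This is uniform strict concavity of the one-step maximization (2.2), and it depends only on the semigroup. For comparison, $P\le G_h^{-1}$ is necessary for $S_hq_P$ to be finite. If $\|G_h\|\to0$, every orbit is strict.

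**Lemma 4.3.** *For a bounded set $\mathscr Q\subset\Sigma(X)$, the following are equivalent. In each statement, the constants are to be independent of $Q\in\mathscr Q$.*

*(a) $Q+M+\epsilon I\le G_h^{-1}$ for some $h\in(0,t_0]$ and $\epsilon>0$.*

*(b) $Q+\epsilon I\le W_h^{-1}$ for some $h,\epsilon>0$.*

*(c) $Q+\epsilon I\le N_\mu^{-1}$ for some $\mu>\mu_0$ and $\epsilon>0$.*

*Each inequality persists when $h$ is decreased or $\mu$ is increased.*

*Proof.* Persistence follows from monotonicity. Multiplying $Q+\epsilon I$ by a scalar sufficiently close to one changes it by at most $\epsilon/2$ in norm, uniformly on $\mathscr Q$. Hence (3.9), with $h$ small, gives (a)⇔(b). Likewise, $N_\mu\ge e^{-\mu h}W_h$ gives (c)⇒(b).

Assume (b). By Young's inequality, there is a $\delta>0$ such that, for all $Q\in\mathscr Q$ and $y=y_1+y_2$,
$$\langle y,(Q+\tfrac\epsilon2I)y\rangle\le\langle y_1,(Q+\epsilon I)y_1\rangle+\delta^{-1}\|y_2\|^2\le W_h^{-1}[y_1]+\delta^{-1}\|y_2\|^2.$$
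Minimizing over decompositions and using (2.1) gives $Q+\frac\epsilon2I\le(W_h+\delta I)^{-1}$. By (4.1), $N_\mu\le W_h+\delta I$ for large $\mu$. This proves (c). ∎

**Theorem 4.4.** *Let $\{S_t\}$ be a Riccati semigroup, with a representation (3.1).*

*(i) If $P$ is a strict orbit on $[0,T]$, then, for all sufficiently large $\mu$, it remains in $\Omega_\mu$ and $\Theta_\mu(P(\cdot))$ is a mild solution of (4.5). Any $\mu$ satisfying (4.2) may be used, provided that $P(t)-M+\epsilon I\le N_\mu^{-1}$ for some $\epsilon>0$ and all $t$.*

*(ii) Conversely, let $\mu$ satisfy (4.2) and let $P_0\in\Omega_\mu$. Suppose that the mild solution of (4.5) with $\widehat P(0)=\Theta_\mu(P_0)$ exists on $[0,T]$. Then $I+N\widehat P(t)$ is boundedly invertible throughout, and (4.7) defines a strict orbit starting at $P_0$.*

*Proof.* (i) By Lemma 4.3, the stated inequality holds for all large $\mu$. By Lemma A.1, $\Theta_\mu(P(t))$ is then bounded on $[0,T]$. Equation (4.6) gives
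$$q_{\Theta_\mu(P(t))}=\widehat R_t\,q_{\Theta_\mu(P(0))}.$$
By Lemma B.1, $\Theta_\mu(P(t))$ agrees with the maximal mild solution wherever both are defined. That solution consequently cannot become unbounded at or before $T$, and so it exists on $[0,T]$.

(ii) Put $\phi_t\doteq S_tq_{P_0}-q_M=R_tq_{P_0-M}$. By (4.6) and Lemma B.1,
$$\phi_t\le\mathcal N\phi_t=q_{\widehat P(t)}.$$
The input $u=0$ gives a quadratic lower bound for $\phi_t$, uniform on $[0,T]$. By Lemma A.2, $\phi_t=q_{Q(t)}$ for a bounded function $Q:[0,T]\to\Sigma(X)$.

Lemma A.1(iii) gives $Q(t)\prec N^{-1}$. Therefore $\widehat P(t)=\Theta_\mu(M+Q(t))$, which proves invertibility and (4.7). Finally,
$$\big(I-N^{1/2}Q(t)N^{1/2}\big)^{-1}=I+N^{1/2}\widehat P(t)N^{1/2}$$
is positive and uniformly bounded. So $Q(t)+\epsilon I\le N^{-1}$ for a single $\epsilon>0$, by Lemma A.1(i). Strictness follows from Lemma 4.3. ∎

In particular, every $P_0$ with $P_0\prec G_h^{-1}$ for some $h$ starts a strict orbit, and every strict orbit is strongly continuous.

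## 5. Solving Riccati problems with unbounded coefficients

### 5.1. The regulator problem for a well-posed linear system

**Corollary 5.1.** *For every well-posed linear system there are $M,N\in\Sigma(X)$, with $N\ge0$, and a classical equation (4.5) with the following property. For every bounded $\Pi_0\ge0$, the mild solution $\widehat P$ whose initial value is the image of $-\Pi_0$ under (1.2) exists on $[0,\infty)$, and*
$$\min_u\Big\{\int_0^t\big(\|u\|^2+\|y\|^2\big)ds+\langle\xi(t),\Pi_0\xi(t)\rangle\Big\}=-\big\langle x,\big[M+\widehat P(t)(I+N\widehat P(t))^{-1}\big]x\big\rangle$$
*for all $t\ge0$ and $x\in X$.*

*If the infinite horizon optimal cost is $\langle x,\Pi x\rangle$ with $\Pi\in\Sigma(X)$, then the image $\widehat P$ of $-\Pi$ satisfies*
$$\langle\widehat Ax,\widehat Pz\rangle+\langle\widehat Px,\widehat Az\rangle+\langle\sigma'\widehat Px,\sigma'\widehat Pz\rangle+\langle x,Cz\rangle=0,\qquad x,z\in\operatorname{dom}\widehat A.$$

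*Proof.* The running cost defines a Riccati semigroup, by Proposition 2.3. Fix a representation (3.1). Since $0\prec G_h^{-1}$, Lemma 4.3 with $\mathscr Q=\{-M\}$ supplies $\epsilon>0$ and a $\mu$ satisfying (4.2) such that $-M+\epsilon I\le N_\mu^{-1}$.

The minimum exists by coercivity. By Lemma A.2, it equals $-\langle x,P(t)x\rangle$ with $P(t)\le0$. The input $u=0$ shows that $P$ is locally bounded. Thus $P$ is a strict orbit on every $[0,T]$, and $P(t)-M+\epsilon I\le N_\mu^{-1}$ for all $t$ and $\Pi_0$. Theorem 4.4(i) applies with this one $\mu$.

By dynamic programming, $-\Pi$ is a constant orbit. Differentiating the corresponding mild equation weakly at $t=0$ gives the algebraic equation. ∎

Optimal states are also recovered from the classical problem.

**Proposition 5.2.** *Let $P$ and $\widehat P$ be related as in Theorem 4.4, and let $t\le T$. Let $\xi$ be a state trajectory attaining $(S_tq_{P(0)})(x)$ in any problem (2.8) that generates $\{S_t\}$. Then*
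$$\xi(s)=\big(I+N\widehat P(t-s)\big)\eta(s),\qquad0\le s\le t,$$
*where $\eta$ is the mild solution of*
$$\dot\eta(s)=\big(\widehat A+\sigma\sigma'\widehat P(t-s)\big)\eta(s),\qquad\eta(0)=(I+N\widehat P(t))^{-1}x.$$

*Proof.* Fix $s$ and $p$, and put $\phi\doteq q_{P(t-s)}+\ell_p$. Following $\xi$ up to time $s$ shows that
$$(S_s\phi)(x)\ge q_{P(t)}(x)+\langle p,\xi(s)\rangle.$$
By Lemma A.1(ii), the supremum defining $(\mathcal Dq_{P(t)})(\eta(0))$ is attained at $x$. Hence
$$(\mathcal DS_s\phi)(\eta(0))\ge q_{\widehat P(t)}(\eta(0))+\langle p,\xi(s)\rangle.$$
On the other hand, Lemma A.1(ii) and (B.1) give
$$(\widehat R_s\mathcal D\phi)(\eta(0))=q_{\widehat P(t)}(\eta(0))+\langle p,(I+N\widehat P(t-s))\eta(s)\rangle+O(\|p\|^2).$$
The left sides agree, by (4.6). Letting $p\to0$ along every direction proves the assertion. ∎

### 5.2. Recipe

The regulator problem of Corollary 5.1 may be solved as follows.

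1. Obtain a representation (3.1), either from the discounted problem of Section 3 or from an energy balance.
2. Form $N_\mu$, with $\mu$ large enough that (4.2) holds and $-M\prec N_\mu^{-1}$.
3. Transform $-\Pi_0$ by (1.2), solve the classical equation (4.5), and transform back by (4.7).

The first two steps do not depend on the horizon or the terminal weight. In general, the first requires the solution of one stationary optimization problem.

### 5.3. An illustrative example

On $X=L^2(0,1)$, consider the transport equation
$$\partial_t\xi=-\partial_\theta\xi,\qquad\xi(t,0)=v(t),\qquad y(t)=\xi(t,1).$$
Take the running payoff $q_C(\xi)-\frac12(v^2+y^2)$, where $C\le0$ is any bounded self-adjoint operator. Both control and observation are unbounded.

The energy balance
$$\int_0^ty^2ds=\int_0^tv^2ds+\|x\|^2-\|\xi(t)\|^2$$
gives (3.1), with $M=-I$, $u=\sqrt2\,v$, and $A=-\partial_\theta$ subject to zero inflow. The Gramian $W_t$ is multiplication by $\frac121_{\{\theta<t\}}$, so $N$ is multiplication by $\frac12e^{-\mu\theta}$.

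Any $\mu>\|C\|$ satisfies the requirements of the recipe. For every $P(0)\le0$, the operator $\widehat P=(P+I)(I-N(P+I))^{-1}$ is therefore a global mild solution of
$$\dot{\widehat P}=(A+NC)'\widehat P+\widehat P(A+NC)+\widehat P(\mu N+NCN)\widehat P+C.$$
No trace operator remains in the quadratic or constant term.

As a check, let $C=0$ and $P(0)=0$. Then $P(t)$ is multiplication by $-1_{\{\theta>1-t\}}$, and $\widehat P(t)$ is multiplication by $1_{\{\theta<1-t\}}(1-\frac12e^{-\mu\theta})^{-1}$. This function satisfies $\partial_t\widehat P=\partial_\theta\widehat P+\mu N\widehat P^2$ along characteristics, as required.

### 5.4. The role of the hypotheses

**Remark 5.3.** Condition (R3) does not follow from (R1) and (R2). Let $E_t$ be the right shift on $\bigoplus_{n\ge1}L^2(0,1/n)$, and put $G_t\doteq I-E_tE_t'$ and $H_t\doteq I-E_t'E_t$. Then $K_t(x,y)=\|y\|^2-\|x\|^2$ if $y-E_tx\in\operatorname{ran}G_t$, and $K_t(x,y)=\infty$ otherwise. Hence (2.4), (R1) and (R2) hold. However, $G_t=H_t=I$ on every summand with $1/n\le t$, so (R3) fails.

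The composition law (2.5) and the maps $\Psi_t$ of (2.3) also make sense when $G_t$ is indefinite, as in two-player games. In that setting the normal form can fail.

The obstruction is as follows. A classical equation started at zero satisfies $\|\widehat P(t)\|=O(t)$. So any flow with the normal form of Theorem 4.4 has a point, namely $M$, at which $\|\Psi_t(M)-M\|=O(t)$.

**Proposition 5.4.** *On a separable Hilbert space there are uniformly bounded, strongly continuous families $E_t$, $G_t=G_t'$ and $H_t=H_t'$, starting at $(I,0,0)$, with the following properties.*

*(i) The operator $I-G_sH_t$ is invertible and (2.5) holds, for all $s,t\ge0$.*

*(ii) There is no $P\in\Sigma(X)$ such that $I-G_tP$ is invertible for small $t$ and $\|\Psi_t(P)-P\|=O(t)$.*

*Proof.* See Appendix C. ∎

## 6. Conclusion

Under weak continuity and invertibility of the doubling step, a semigroup of quadratic max-plus operators is generated by a linear system with an admissible control operator and a bounded state weight, up to a constant quadratic shift. In a suitably chosen dual space, the control operator becomes bounded as well. Classical Riccati equations therefore describe all strict orbits of these semigroups, including those of the regulator problem for every well-posed linear system. The max-plus structure is essential, as the conclusion can fail once concavity in the terminal state is dropped.

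## References

1. P. Acquistapace and F. Bucci, *Uniqueness for Riccati equations with unbounded operator coefficients*, arXiv:2012.05670.
2. A. Bensoussan, G. Da Prato, M. Delfour and S. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.
3. J. L. B. Cooper, *One-parameter semigroups of isometric operators in Hilbert space*, Ann. of Math., 48 (1947), pp. 827–842.
4. R. Curtain, *Riccati equations for stable well-posed linear systems: the generic case*, SIAM J. Control Optim., 42 (2003), pp. 1681–1702.
5. P. Dower and W. McEneaney, *A max-plus dual space fundamental solution for a class of operator differential Riccati equations*, arXiv:1404.7209.
6. F. Flandoli, I. Lasiecka and R. Triggiani, *Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler–Bernoulli boundary control problems*, Ann. Mat. Pura Appl., 153 (1988), pp. 307–382.
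7. A. Hastir and T. Reis, *Optimal control of infinite-dimensional dissipative systems*, arXiv:2603.24507.
8. I. Lasiecka and R. Triggiani, *Control Theory for Partial Differential Equations*, vol. II, Cambridge University Press, 2000.
9. W. McEneaney, *A new fundamental solution for differential Riccati equations arising in control*, Automatica, 44 (2008), pp. 920–936.
10. K. Mikkola, *Riccati equations and optimal control of well-posed linear systems*, arXiv:1602.08618.
11. M. Opmeer and O. Staffans, *Optimal control on the doubly infinite continuous time axis and coprime factorizations*, SIAM J. Control Optim., 52 (2014), pp. 1958–2007.
12. A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, 1983.
13. R. Redheffer, *On the relation of transmission-line theory to scattering and transfer*, J. Math. and Phys., 41 (1962), pp. 1–41.
14. T. Reis, *A Newton–Kleinman iteration for infinite-dimensional linear-quadratic optimal control*, arXiv:2610.03242.
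15. R. T. Rockafellar, *Semigroups of convex bifunctions generated by Lagrange problems in the calculus of variations*, Math. Scand., 36 (1975), pp. 137–158.
16. O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.
17. E. Trélat, C. Zhang and E. Zuazua, *Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces*, SIAM J. Control Optim., 56 (2018), pp. 1222–1252.
18. G. Weiss, *Admissibility of unbounded control operators*, SIAM J. Control Optim., 27 (1989), pp. 527–545.
19. G. Weiss and H. Zwart, *An example in linear quadratic optimal control*, Systems Control Lett., 33 (1998), pp. 339–349.

## Appendix A. Quadratic functionals

**Lemma A.1.** *Let $G,P\in\Sigma(X)$ with $G\ge0$, and put $\Delta\doteq I-G^{1/2}PG^{1/2}$.*

*(i) The following are equivalent:*

- *$P+\epsilon I\le G^{-1}$ for some $\epsilon>0$;*
- *$\Delta\ge\delta I$ for some $\delta>0$;*
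- *$P\le G^{-1}$ and $I-GP$ is boundedly invertible.*

*Each of $\epsilon,\delta$ can be chosen in terms of the other and bounds for $\|P\|$ and $\|G\|$.*

*(ii) In that case, $\widetilde P\doteq P(I-GP)^{-1}$ is self-adjoint, $I+G^{1/2}\widetilde PG^{1/2}=\Delta^{-1}$, and*
$$\big([I,G,0](q_P+\ell_p)\big)(x)=q_{\widetilde P}(x)+\langle p,(I+G\widetilde P)x\rangle+\tfrac12\|\Delta^{-1/2}G^{1/2}p\|^2.$$
*For $p=0$, the supremum is attained at $y=(I+G\widetilde P)x$. The map $P\mapsto\widetilde P$ is a bijection from $\{P\prec G^{-1}\}$ onto $\{-\widetilde P\prec G^{-1}\}$, with inverse $\widetilde P\mapsto\widetilde P(I+G\widetilde P)^{-1}$.*

*(iii) If $[I,G,0]q_P\le\frac c2\|\cdot\|^2$ for some $c>0$, then $P\prec G^{-1}$.*

*Proof.* (i) By (2.1), $P\le G^{-1}$ if and only if $\Delta\ge0$. Also, $\Delta$ is invertible if and only if $I-GP$ is. This proves the equivalence of the last two statements.

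Let $k>0$ bound $\|P\|$ and $\|G\|$. If $\Delta\ge\delta I$, take $\epsilon=\delta/k$. Conversely, $P+\epsilon I\le G^{-1}$ implies $(1+\epsilon/k)P\le G^{-1}$, so that $\Delta\ge\frac{\epsilon}{k+\epsilon}I$.

(ii) Put $y=x+G^{1/2}w$ in (2.2). The maximum is attained at $w=\Delta^{-1}G^{1/2}(Px+p)$, and equals
$$q_P(x)+\langle p,x\rangle+\tfrac12\|\Delta^{-1/2}G^{1/2}(Px+p)\|^2.$$
The formulas follow from
$$(I-GP)^{-1}=I+G^{1/2}\Delta^{-1}G^{1/2}P=I+G\widetilde P.$$
Applying the same construction to $-\widetilde P$ gives the inverse map.

(iii) For all $x,w$, the hypothesis gives $q_P(x+G^{1/2}w)\le\frac12\|w\|^2+\frac c2\|x\|^2$. Taking $x=\theta G^{1/2}w$ yields
$$G^{1/2}PG^{1/2}\le\frac{1+c\theta^2\|G\|}{(1+\theta)^2}\,I.$$
The ratio is less than one for small $\theta>0$. ∎

**Lemma A.2.** *Let $\beta$ be a bounded quadratic form on a product $X\times Z$ of Hilbert spaces. If $\phi(x)\doteq\sup_z\beta(x,z)\le c\|x\|^2$ for all $x$, then $\phi=q_Q$ for some $Q\in\Sigma(X)$.*

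*Proof.* Write $\beta(x,z)=\beta(x,0)+\langle z,Lx\rangle-q_G(z)$. Finiteness of $\phi(0)$ forces $G\ge0$. By (2.1), $\phi(x)=\beta(x,0)+\frac12G^{-1}[Lx]$. This is a quadratic form lying between $\beta(x,0)$ and $c\|x\|^2$, so it is bounded. ∎

## Appendix B. Classical Riccati equations

A *mild solution* of (1.1) is a strongly continuous, $\Sigma(X)$-valued function satisfying
$$P(t)x=e^{A't}P(0)e^{At}x+\int_0^te^{A'(t-s)}\big(P(s)\sigma\sigma'P(s)+C\big)e^{A(t-s)}x\,ds.$$
The next lemma is standard [2, Part IV], [5]. The argument is recalled because no sign condition on $C$ or $P(0)$ is available here.

**Lemma B.1.** *For each $P(0)\in\Sigma(X)$, a classical equation has a unique maximal mild solution, which is either global or unbounded. On its interval of existence, every mild solution of $\dot\eta=A\eta+\sigma w$ with $w\in L^2$ satisfies*
$$\begin{aligned}&\int_0^t\big(q_C(\eta)-\tfrac12\|w\|^2\big)ds+q_{P(0)}(\eta(t))\\&\qquad=q_{P(t)}(\eta(0))-\tfrac12\int_0^t\|w(s)-\sigma'P(t-s)\eta(s)\|^2ds.\end{aligned} \tag{B.1}$$
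*In particular, the supremum of the left side over $w$ is $q_{P(t)}(\eta(0))$.*

*Proof.* The integral equation is a contraction on a ball of strongly continuous functions. The interval on which this holds has length bounded below in terms of $\|P(0)\|$ and the coefficients. This gives existence, uniqueness and the continuation alternative.

For $\eta(0)\in\operatorname{dom}A$ and $w\in C^1$, the function $s\mapsto q_{P(t-s)}(\eta(s))$ has derivative
$$-q_C(\eta)-\tfrac12\|\sigma'P(t-s)\eta\|^2+\langle\sigma'P(t-s)\eta,w\rangle.$$
Integration and density give (B.1). Since the feedback $\sigma'P(t-\cdot)$ is bounded and strongly continuous, $w-\sigma'P(t-\cdot)\eta$ may be prescribed freely in $L^2$, and $\eta$ depends boundedly on it. Prescribing zero attains the supremum. ∎

## Appendix C. Proof of Proposition 5.4

Let $X=\ell^2(\mathbb N;\mathbb C^2)$, regarded as a real Hilbert space. Let
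$$R=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$
act on each coordinate, and let $\nu$ multiply the $n$th coordinate by $4^n$.

On $X\times X$, use the coordinates $z_\pm\doteq x\pm i(p+Rx)$ and the equivalent Hilbert norm with square $\|z_+\|^2+\|z_-\|^2$. In these coordinates define
$$\mathcal I\doteq\operatorname{diag}(i,-i),\qquad\Xi\doteq\operatorname{diag}(\nu(I+Z),-\nu),\qquad U_t\doteq e^{t\mathcal I\Xi}.$$
The symplectic form $\langle x,\tilde p\rangle-\langle p,\tilde x\rangle$ equals $\frac12\langle\mathcal Iz,\tilde z\rangle$. Thus $U_t$ is a strongly continuous group that is both orthogonal and symplectic.

(i) Write $U_t=\begin{pmatrix}a_t&b_t\\c_t&d_t\end{pmatrix}$ in the coordinates $(x,p)$. Since $I+iR=iR(I-iR)$,
$$a_t=\tfrac12e^{it\nu}(I+Y_t)(I-iR),\qquad Y_t\doteq ie^{it\nu Z}R.$$
The relation $RZ=-ZR$ shows that the unitary operator $Y_t$ satisfies $Y_t^2=-I$. Hence $(I+Y_t)/\sqrt2$ is unitary, and so is $a_t$.

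Define $E_t\doteq a_t^{-1}$, $G_t\doteq-a_t^{-1}b_t$ and $H_t\doteq c_ta_t^{-1}$. These are uniformly bounded and strongly continuous. Symplecticity shows that $G_t$ and $H_t$ are self-adjoint, and that $(x_0,p_0)=U_t(x_1,p_1)$ is equivalent to
$$x_1=E_tx_0+G_tp_1,\qquad p_0=H_tx_0+E_t'p_1.$$
The group law gives $a_{s+t}=a_s(I-G_sH_t)a_t$, so $I-G_sH_t$ is invertible. Eliminating the intermediate state and costate then gives (2.5).

(ii) Suppose that such a $P$ exists. The last displayed relations show that $U_t$ maps the graph of $P$ onto the graph of $\Psi_t(P)$.

Let $\varrho$ be the orthogonal reflection in the graph of $P$. This graph is its own symplectic complement, so its orthogonal complement is its image under $\mathcal I$. Therefore $\varrho\mathcal I=-\mathcal I\varrho$.

The reflection in the graph of $\Psi_t(P)$ is $U_t\varrho U_t^{-1}$. Reflections in graphs depend locally Lipschitz continuously on the operator, so
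$$\|U_t\varrho-\varrho U_t\|\le kt$$
for some $k$ and all small $t$.

Take a unit vector $e$ with $\Xi e=\alpha e$, where $\alpha=2\cdot4^n$. Then $\varrho U_te=e^{-\alpha t\mathcal I}\varrho e$, so
$$\|(e^{t\mathcal I(\Xi+\alpha)}-I)\varrho e\|\le kt.$$
Divide by $t$ and apply Fatou's lemma in an eigenbasis of $\Xi$. This gives $\|(\Xi+\alpha)\varrho e\|\le k$.

The eigenvalues of $\Xi$ are $0$, $2\cdot4^m$ and $-4^m$, for $m\in\mathbb N$. Each is at distance at least $4^n$ from $-\alpha$. Hence $4^n\le k$ for every $n$, which is impossible. ∎
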